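# A Test Whose Shortest Hamming Distance Score Is Easy to Approximate but, under Cryptographic Assumptions, Not with Sensitivity One

Claude

*Autonomous unpublished manuscript*

Significant loci of an association study can be released privately by running the exponential mechanism on the shortest Hamming distance (SHD) score. An approximate score may be substituted only if its sensitivity is bounded. Yamamoto and Shibuya found such an approximation, with sensitivity 1, for the trio transmission disequilibrium test. We show that, under cryptographic assumptions, their result cannot be extended to all tests whose SHD is easy to approximate. Fix $0<\beta<1/2$. We assume that decisional decoding of random constant-rate binary codes with $n^\beta$ errors is hard, and that perfectly binding commitments and noninteractive witness-indistinguishable proofs exist. We construct an artificial polynomial-time test on $n$ families and a window of polynomially many SNPs. Its distance to non-significance can be approximated within a factor $1+1/\log n$ in polynomial time on every dataset. Yet every polynomial-size score of sensitivity 1 places some dataset at distance $\Omega(n^{1-\beta})$ at most $\mathcal O(n^\beta\log^2 n)$ above some non-significant dataset. This bound is tight up to a factor $\mathcal O(n^\beta)$, and a corresponding bound holds for all efficient private mechanisms that select one locus. The results concern one fixed, public test and involve no oracle.

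*Keywords*: Differential Privacy; GWAS; SHD Score; Lower Bounds.

## 1. Introduction

Aggregate results of a genome-wide association study (GWAS) can reveal who took part in it [11]. Differential privacy [6] limits this risk, and the exponential mechanism [15] achieves it when the output is a short list of loci. The mechanism needs a score that changes little when one participant is replaced. Johnson and Shmatikov [12] introduced the SHD score for this purpose. It counts the records that must change before the verdict of a test changes. The main obstacle to using it is the cost of computing it, which has been addressed one test at a time, for example in [16].

For the transmission disequilibrium test (TDT), Wang et al. [18] gave a slow exact algorithm and an approximation. Yamamoto and Shibuya [19] pointed out that this approximation has no sensitivity guarantee. They gave a fast exact algorithm and a constant-time approximation of sensitivity 1, and they proposed richer tests and other score functions as next steps. For trios, then, the missing guarantee could be supplied at little cost. We ask whether this is always so. If the SHD of a test has a fast and accurate approximation, must the test have a fast and useful score of sensitivity 1?

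The closest general result is due to Blocki et al. [3], who privatize approximation algorithms whose error can be tuned down to the order of the privacy parameter. They ask whether a function that has an efficient approximation, and separately a private one, must have an approximation that is both. The obstruction they mention concerns sublinear-time estimation of a vector of marginals. Query lower bounds are known for enforcing low sensitivity or privacy on a black-box function [4, 13, 14, 17], but they do not restrict a designer who can inspect the test, as the authors of [19] did. The cryptographic separations in [5, 7, 9] concern other tasks, such as releasing synthetic data or many answers. We know of no earlier separation between polynomial-time approximation and polynomial-time private approximation for one real-valued function of sensitivity 1.

In this study, we prove such a separation for the distance function of a test. We measure a score by its *margin*: how far it lifts datasets at distance at least $R$ above all non-significant datasets. A $(1+\gamma)$-approximation of the distance, with $0<\gamma\le1$, always gives a score of sensitivity 1 and margin at least $\Psi(R)/2$, where

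$$\Psi(R)=\frac{\ln(1+\gamma R)}{\gamma}.$$

We construct a test that has a polynomial-time $(1+\gamma)$-approximation, but for which no efficient score of sensitivity 1 has margin above $12\,t\,\Psi(R)$. This holds for large $n$ under the assumptions of Section 2.3, where $t$ is the number of errors in a hard decoding problem, and for $R$ between $1/\gamma$ and a limit set by those assumptions. Up to the factor $t$, only the logarithm of the distance survives.

The construction uses several known ideas. Authenticated records appear in the privacy lower bounds of [7], and witness-indistinguishable proofs appear in [5]. Hiding a sparse dependency in a random matrix goes back to Alekhnovich [1]. Testing for a hidden subset by linear algebra is used in conjunction obfuscation [2], and switching witnesses within a hybrid argument is due to Feige, Lapidot and Shamir [8]. Our contribution is an encoding of a number that can be read to within one step on every dataset, but whose reading cannot be stabilized efficiently.

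Section 2 gives definitions and assumptions. Section 3 presents the test, its approximation algorithm and the lower bounds. Section 4 evaluates the bounds for two parameter choices, and Section 5 discusses limitations.

## 2. Preliminaries

### 2.1. *Tests and Scores*

A locus is a single nucleotide polymorphism (SNP) or a window of SNPs. Each family contributes a record from a finite set $X$, so a dataset for one locus is an element $D\in X^n$. An *exchange* replaces one family's record. A *test* labels each dataset significant or non-significant, regardless of the order of the families.

Let $f(D)$ be the least number of exchanges that make $D$ non-significant. The SHD score of [19] equals $f(D)-1$ on significant datasets and is at most $-1$ on the others.

**Definition 1.** (*Approximation*)
A function $A$ is a $(1+\gamma)$-approximation if $f(D)\le A(D)\le(1+\gamma)f(D)$ for all $D\in X^n$.

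**Definition 2.** (*Sensitivity and Margin*)
A score $g:X^n\to\mathbb R$ has sensitivity 1 if every exchange changes it by at most 1. Its margin at distance $R$ is

$$\mu_g(R)=\min_{f(D)\ge R}g(D)-\max_{f(D)=0}g(D).$$

The function $f$ has sensitivity 1, and the SHD score has margin at least $R$. A score with a large margin need not resemble the SHD score, so a bound on margins also covers other score functions.

**Example.** The trio TDT is significant when $(b-c)^2/(b+c)\ge c^*$, where $b$ and $c$ are the two transmission counts. For $c^*>2$, the approximate score of [19] has margin at least $(R-1)/2$.

To see this, take a significant dataset with $b>c$. Put $\theta=\sqrt{(b+c)c^*}\ge c^*$ and $\Delta=b-c-\theta$. Swapping the two counts of a family that favors $b$ preserves $b+c$ and lowers $b-c$ by 2 or 4. After at most $\Delta/2+1$ swaps, $b-c$ lies in $(-\theta,\theta)$, so $\Delta\ge2(f-1)$. The score $\lceil\Delta/4\rceil-1$ is therefore at least $(f-3)/2$, while non-significant datasets score at most $-1$.

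### 2.2. *Differential Privacy*

With $m$ loci, an exchange may alter one family's records at all loci.

**Definition 3.** (*Differential Privacy*)
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if

$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$$

for all events $S$ and all $D,D'$ related by one exchange.

The top-$K$ procedure of [19] draws $K$ loci without replacement, with weights $\exp(\epsilon g/(2K))$. It is $(\epsilon,0)$-differentially private when $g$ has sensitivity 1. Suppose that $K$ loci have $f\ge R$ and the others are non-significant. By a union bound over the draws, the procedure returns exactly those $K$ loci with probability at least

$$1-Km\exp\bigl(-\epsilon\,\mu_g(R)/(2K)\bigr).\tag{1}$$

### 2.3. *Assumptions*

The number $n$ also serves as the security parameter. *Efficient* means computed by a family of circuits of size polynomial in $n$, which includes all polynomial-time algorithms. Efficient scores output rational numbers, and efficient mechanisms may use random bits.

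We write $P\approx P'$ if every efficient distinguisher has advantage $n^{-\omega(1)}$. Circuits can have a worst-case index or independent side information built in. Hence $\approx$ is preserved along the polynomially long hybrid arguments used below.

Let $\mathrm{SD}(N,r,t)$ be the decisional syndrome decoding assumption

$$(H,H\mathbf 1_E)\approx(H,s).$$

Here $H\in\mathbb F_2^{r\times N}$, $s\in\mathbb F_2^r$ and the $t$-element set $E\subseteq[N]$ are uniform and independent. This is the fixed-weight dual form of learning parity with noise.

Fix polynomial-time computable integers $d,N,t,u$, depending on $n$, such that $1\le t\le n$, $1\le u\le N<n$ and $\min\{d,n-d\}=\omega(\log n)$.

**Assumption A.** Both $\mathrm{SD}(n,n-d,t)$ and $\mathrm{SD}(N,d+1,u)$ hold.

**Assumption B.** The following polynomial-time primitives exist without any setup.

1. A bit commitment $\mathrm{Com}(\cdot\,;\rho)$ with randomness $\rho$. It is perfectly binding, meaning that no string opens to both 0 and 1. It is hiding, meaning that $\mathrm{Com}(0)\approx\mathrm{Com}(1)$.
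2. A noninteractive proof system for NP with a deterministic verifier, perfect completeness and perfect soundness. It is witness indistinguishable: proofs of one statement made from any two witnesses are computationally indistinguishable.

Assumption B follows from the decisional linear assumption in bilinear groups with verifiable descriptions [10]. Concrete choices for Assumption A appear in Section 4. We put

$$w=\left\lfloor\frac{n-N}{u+1}\right\rfloor\le\frac n2,$$

assume $w\ge1$, and fix a polynomial-time computable rational $\gamma=\gamma(n)$ with $1/w\le\gamma\le1$.

## 3. Methods

We first record what any approximation provides. We then construct the test, approximate its distance, and show that little more can be obtained for it.

### 3.1. *A Score Available for Every Test*

The following observation is elementary. It rests on the same inequality between neighboring datasets as the transformation in [3].

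**Theorem 1.** *For any test with a $(1+\gamma)$-approximation $A$, the score $g=\ln(1+\gamma A)/(2\gamma)$ has sensitivity 1 and margin $\mu_g(R)\ge\Psi(R)/2$.*

**Proof.** For neighbors $D,D'$ we have $A(D')\le(1+\gamma)(A(D)+1)$. Hence $1+\gamma A(D')\le(1+\gamma)^2(1+\gamma A(D))$, which gives $g(D')-g(D)\le1$. Moreover, $A=0$ when $f=0$, and $A\ge R$ when $f\ge R$. □

### 3.2. *The Test*

Define integers

$$a_1=\lceil1/\gamma\rceil,\qquad a_{k+1}=a_k+\lfloor\gamma a_k\rfloor.$$

Since $\gamma a_k\ge1$,

$$e^{\gamma/3}a_k\le(1+\gamma/2)a_k\le a_{k+1}\le(1+\gamma)a_k.\tag{2}$$

Let $J\ge2$ be the least index with $a_{J-1}\ge w$. Then $J\le w+1$.

Put $v=(0,\dots,0,1)\in\mathbb F_2^{d+1}$. A matrix $M\in\mathbb F_2^{n\times(d+1)}$ is *on at* $W\subseteq[n]$ if the rows with indices outside $W$ have $v$ in their span. Otherwise it is *off at* $W$. A matrix that is off at $W$ is off at every superset of $W$.

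A *header* is a tuple

$$h=(M_1,\dots,M_J,\ C_1,\dots,C_n,\ \pi)$$

of $J$ such matrices, $n$ commitment strings and a proof. For $1\le k\le J$, a *witness of type $k$* for $h$ consists of the index $k$ and the following data.

- For each $j<k$: a list of $w$ pairwise disjoint subsets of $[n]$, on each of which the rows of $M_j$ sum to $v$.
- A set $Z\subseteq[n]$ such that $M_j$ is off at $Z$ for every $j>k$, together with an opening of $C_i$ to 1 for every $i\in Z$.

A witness of type $k$ places no condition on $M_k$. Witnesses do not involve $\pi$ and can be checked in polynomial time.

The header is *valid* if $\pi$ is accepted as a proof that $(M_1,\dots,M_J,C_1,\dots,C_n)$ has a witness of some type. Let $\mathcal T(h)$ be the set of types for which a witness exists. By perfect soundness, $\mathcal T(h)$ is nonempty for every valid header.

We take $X=\{0,1\}^B$ for a sufficiently large polynomial $B=B(n)$. A window of $B$ SNPs in trio data supplies such a record, with one bit per SNP indicating whether $b>c$ in that family. Under a fixed tagged encoding, a string may represent a witness, or it may represent a *key* $(h,i,\rho)$ with $C_i=\mathrm{Com}(0;\rho)$. We fix a *blank* string that represents neither.

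For a dataset $D$, let $W_h(D)$ be the set of indices $i\in[n]$ for which $D$ contains no key $(h,i,\rho)$. We say that $h$ *governs* $D$ if $h$ is valid and $|W_h(D)|<w$. More than $n/2$ records are then keys for $h$, so at most one header governs $D$. For this header, let $\nu_k(D)$ count the records that are witnesses of type $k$.

**Definition 4.** (*The Test*)
A dataset $D$ is significant if some header governs it and $\nu_k(D)<a_k$ for all $1\le k\le J$.

This test runs in polynomial time and ignores the order of the families. It has no secret or randomly chosen parameter.

**Lemma 1.** *If $D$ is significant and governed by $h$, and $W=W_h(D)$, then*

$$f(D)=\min\Bigl\{w-|W|,\ \min_{k\in\mathcal T(h)}\bigl(a_k-\nu_k(D)\bigr)\Bigr\}.\tag{3}$$

**Proof.** A non-significant dataset must have $|W_h|\ge w$, or at least $a_k$ witnesses of type $k$ for $h$ for some $k\in\mathcal T(h)$. An exchange changes each of these counts by at most 1. Thus $f(D)$ is at least the right side of (3).

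Suppose that the minimum is $w-|W|$. There are $n-|W|$ indices with a key and only $n$ records, so at least $n-2|W|\ge w-|W|$ indices have exactly one key. Replace $w-|W|$ of those keys by blanks. Then $h$ no longer governs.

Otherwise the minimum is $a_k-\nu_k(D)<w-|W|$ for some $k\in\mathcal T(h)$. Replace that many keys by a witness of type $k$. The dataset then contains $a_k$ such witnesses.

In both cases at least $n-w\ge n/2$ keys for $h$ remain, so no other header governs. The resulting dataset is non-significant. □

### 3.3. *Approximation Algorithm*

The only quantity in (3) that cannot be read from the dataset is $\mathcal T(h)$. Algorithm 1 locates it to within one step by counting the matrices that are on.

---

**Algorithm 1** Approximating the distance to non-significance.

**Input:** A dataset $D\in X^n$.

**Output:** An integer $A(D)$.

1. If $D$ is non-significant, return 0.
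2. Find the governing header $h$, the set $W=W_h(D)$ and the counts $\nu_k(D)$.
3. By Gaussian elimination, find the number $\ell$ of matrices of $h$ that are on at $W$.
4. Return the minimum of $w-|W|$, $a_{\ell+1}$, and all values $a_k-\nu_k(D)$ with $\nu_k(D)>0$.

---

**Theorem 2.** *With the primitives of Assumption B, Algorithm 1 is a deterministic polynomial-time $(1+\gamma)$-approximation for the test of Definition 4.*

**Proof.** The running time and the non-significant case are immediate. Let $D$ be significant, and take any witness of any type $k\in\mathcal T(h)$.

For $j<k$, one of the $w$ disjoint sets for $M_j$ avoids $W$, because $|W|<w$. Hence $M_j$ is on at $W$. By perfect binding, no index in $Z$ has a key, so $Z\subseteq W$. Hence $M_j$ is off at $W$ for $j>k$. It follows that $\ell\in\{k-1,k\}$, and so

$$\emptyset\ne\mathcal T(h)\subseteq\{\ell,\ell+1\}.\tag{4}$$

By (3) and (4), every term in step 4 is at least $f(D)$. If the minimum in (3) is attained by $w-|W|$ or by a type with $\nu_k(D)>0$, then $A(D)=f(D)$. Otherwise $f(D)=a_k$ for some $k\ge\ell$, and (2) gives $A(D)\le a_{\ell+1}\le a_{k+1}\le(1+\gamma)f(D)$. □

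### 3.4. *Lower Bound for Scores*

For the rest of this section, Assumptions A and B hold and the test is that of Definition 4. Let $R=R(n)$ be any sequence with $1/\gamma\le R\le w$, and write $\Psi=\Psi(R)$.

**Theorem 3.** *Under these conditions, every efficient score $g$ of sensitivity 1 satisfies $\mu_g(R)\le12\,t\,\Psi$ for all sufficiently large $n$.*

We will connect a non-significant dataset to one at distance at least $R$ by two kinds of moves. One kind exchanges a few records. The other passes to an indistinguishable distribution. The moves use two distributions on matrices.

- **Near.** Choose $G\in\mathbb F_2^{n\times d}$, $x\in\mathbb F_2^d$ and a $t$-element *error set* $E\subseteq[n]$ uniformly and independently. Output $M=[\,G\mid Gx+\mathbf 1_E\,]$.
- **Far.** Choose a uniform sequence of $w$ disjoint subsets of $[n]$, each of size $u+1$. Output a uniform matrix conditioned on its rows summing to $v$ on each subset.

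A Near matrix is off at every $W\supseteq E$, because the vector $(x,1)$ is orthogonal to all rows outside $E$ but not to $v$. A Far matrix comes with the disjoint sets that a witness requires.

**Lemma 2.** *Near $\approx$ Far.*

**Proof.** We show that both are indistinguishable from a uniform matrix.

Let $(H,s)$ be a challenge for $\mathrm{SD}(n,n-d,t)$. Except with probability $2^{-d}$, the matrix $H$ has full row rank. Let the columns of $G$ be a uniform ordered basis of $\ker H$, and let $y$ be a uniform solution of $Hy=s$. Then $G$ is uniform among matrices of full column rank, so it is within statistical distance $2^{-(n-d)}$ of uniform. If $s=H\mathbf 1_E$, then $y=Gx+\mathbf 1_E$ with $x$ uniform. If $s$ is uniform, then $y$ is uniform and independent of $G$. Thus Near is indistinguishable from uniform.

Next, let $F_l$ be defined like Far, but with only $l$ planted subsets. Then $F_0$ is uniform and $F_w$ is Far. Fix $l<w$, and let $(H,s)$ be a challenge for $\mathrm{SD}(N,d+1,u)$. Sample $F_l$ together with its subsets. At least $n-(w-1)(u+1)\ge N+1$ indices lie outside these subsets. Choose $N+1$ of them uniformly, in uniform order. Overwrite the first $N$ chosen rows by the columns of $H$, and the last by $s+v$.

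If $s$ is uniform, the result has distribution $F_l$. If $s=H\mathbf 1_E$, the positions corresponding to $E$ and the last position form a uniform $(u+1)$-subset of the unused indices. The unused rows are then uniform subject to summing to $v$ on this subset, so the result has distribution $F_{l+1}$. A hybrid argument over $l$ completes the proof. □

Let $q\ge2$ be the least index with $a_{q-1}\ge R$, so that $q\le J$. By (2), $a_k\ge e^{\gamma(k-1)/3}/\gamma$, which gives $q\le3+3\Psi$. Since $\Psi\ge(\ln2)/\gamma$,

$$a_1+qt\le\frac2\gamma+3t+3t\Psi\le11\,t\,\Psi.\tag{5}$$

For each $1\le k\le q$, we sample a pair of datasets $(D_k^-,D_k^+)$ as follows.

1. Independently draw $M_j$ from Far for $j<k$, and from Near, with error set $E_j$, for $k\le j\le q$. Put $M_j=0$ for $j>q$.
2. For $l\in\{k-1,\dots,q\}$, write $Z_l=\bigcup_{l<j\le q}E_j$. Let $C_i$ be a fresh commitment to 1 if $i\in Z_k$, and to 0 otherwise.
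3. Generate $\pi$ from the witness of type $k$ given by the planted subsets and the set $Z=Z_k$. This completes a valid header $h$.
4. In $D_k^+$, family $i$ holds the key $(h,i,\rho_i)$ if $i\notin Z_k$, where $\rho_i$ is the randomness of $C_i$. Every other family holds a blank.
5. Obtain $D_k^-$ from $D_k^+$ by also blanking the families in $E_k$. Its blank positions are thus $Z_{k-1}$.

Finally, let $D_0$ be a non-significant dataset nearest to $D_1^-$.

**Lemma 3.** *These datasets have the following properties.*

(a) *$D_0$ and $D_1^-$ differ in at most $a_1$ records.*

(b) *$D_k^-$ and $D_k^+$ differ in at most $t$ records.*

(c) *$D_k^+\approx D_{k+1}^-$, uniformly over $1\le k<q$.*

(d) *$f(D_q^+)\ge R$.*

**Proof.** For (a), the only header appearing in a key of $D_1^-$ has a witness of type 1. So either $D_1^-$ is non-significant or (3) gives $f(D_1^-)\le a_1$. Part (b) holds because $|E_k|=t$.

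For (d), we have $Z_q=\emptyset$. The dataset $D_q^+$ therefore contains all $n$ keys and no witnesses, and it is significant. Its first $q-1$ matrices are on, so (4) shows that every type in $\mathcal T(h)$ is at least $q-1$. By (3), $f(D_q^+)\ge\min\{w,a_{q-1}\}\ge R$.

For (c), we modify the sampler of $D_k^+$ in three steps. Throughout, the families outside $Z_k$ hold keys for the current header and the others hold blanks.

*Step 1: draw $M_k$ from Far instead of Near.* The secrets of $M_k$ are used nowhere else in $D_k^+$. Indeed, $Z_k$ involves only the sets $E_j$ with $j>k$, and a witness of type $k$ places no condition on $M_k$. The rest of the dataset can therefore be generated from a challenge matrix, and Lemma 2 applies.

*Step 2: generate $\pi$ from a witness of type $k+1$.* Such a witness is now available. All of $M_1,\dots,M_k$ have planted subsets, and the matrices with $j>k+1$ are off at $Z_{k+1}$. The commitments on $Z_{k+1}\subseteq Z_k$ open to 1. The statement being proved is unchanged, so witness indistinguishability applies.

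*Step 3: for $i\in Z_k\setminus Z_{k+1}$, commit to 0 instead of 1.* These families hold blanks, and the new witness does not use their openings. The hiding property therefore applies, one commitment at a time.

After these steps, the matrices with $j\le k$ are Far and the commitments to 1 are those on $Z_{k+1}$. The proof uses the witness of type $k+1$, and the blank positions are $Z_k$. This is exactly the distribution of $D_{k+1}^-$. □

**Proof of Theorem 3.** Subtract from $g$ its value on the all-blank dataset. The margin is unchanged, and sensitivity 1 now gives $|g|\le n$.

Comparing $g$ with any fixed threshold is an efficient distinguisher. Integrating over thresholds in $[-n,n]$ and using Lemma 3(c), we obtain

$$\bigl|\mathbb E\,g(D_{k+1}^-)-\mathbb E\,g(D_k^+)\bigr|\le n^{-\omega(1)}$$

uniformly in $k$. Parts (a) and (b) of Lemma 3, together with (5), then give

$$\mathbb E\,g(D_q^+)-\mathbb E\,g(D_0)\le a_1+qt+o(1)\le12\,t\,\Psi$$

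for large $n$. We always have $f(D_q^+)\ge R$ and $f(D_0)=0$, so the left side is at least $\mu_g(R)$. □

### 3.5. *Lower Bound for Private Mechanisms*

The same chain constrains mechanisms that use no score at all.

**Theorem 4.** *Under the conditions of Section 3.4, the following hold for all sufficiently large $n$.*

(a) *Let $\mathcal M$ be efficient and $(\epsilon,\delta)$-differentially private, with $\delta\le n^{-3}$. Suppose that it accepts with probability at least $2/3$ when $f\ge R$, and at most $1/3$ when $f=0$. Then $11\,\epsilon\,t\,\Psi\ge1/2$.*

(b) *Let $m$ be at most polynomial in $n$. Let $\mathcal M$ be an efficient $(\epsilon,\delta)$-differentially private mechanism that selects one of $m$ loci, with $\delta\le1/(mn^3)$. Suppose that whenever one locus has $f\ge R$ and the others are non-significant, $\mathcal M$ selects that locus with probability at least $1/2$. Then $11\,\epsilon\,t\,\Psi\ge\ln(m/4)$.*

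**Proof.** Put $\Lambda=11t\Psi\le11n^2$. Follow the probability $p$ of a fixed output along the chain $D_0,D_1^-,D_1^+,\dots,D_q^+$, averaging over the sampled datasets. An exchange raises $p$ to at most $e^\epsilon p+\delta$, and by (5) there are at most $\Lambda$ exchanges. Each move in Lemma 3(c) adds $n^{-\omega(1)}$. Hence

$$p_{\rm end}\le e^{\epsilon\Lambda}\bigl(p_{\rm start}+\Lambda\delta+n^{-\omega(1)}\bigr).\tag{6}$$

For (a), this gives $2/3\le e^{\epsilon\Lambda}(1/3+o(1))$, so $\epsilon\Lambda\ge\ln2-o(1)$.

For (b), start with an independent copy of $D_0$ at each locus. Some locus $i$ is selected with probability at most $1/m$. Run the chain at locus $i$ alone. The other loci are independent side information, so (6) applies. It gives $1/2\le e^{\epsilon\Lambda}\cdot2/m$ for large $n$. □

## 4. Evaluation

The results are asymptotic, so we compare guarantees and report no experiments. Table 1 collects the margins.

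Table 1. Margins of scores with sensitivity 1.

| Test | Score | Margin at distance $R$ |
|---|---|---|
| Any test | Exact SHD | $\ge R$ |
| Trio TDT with $c^*>2$ | Approximation of [19] | $\ge(R-1)/2$ |
| Any test with a $(1+\gamma)$-approximation | Theorem 1 | $\ge\Psi(R)/2$ |
| Definition 4, under the conditions of Theorem 3 | Any efficient score | $\le12\,t\,\Psi(R)$ |

### 4.1. *Parameter Choices*

**(I) Polynomially Many Errors**

Fix $0<\beta<1/2$ and take

$$d=\lfloor n/4\rfloor,\qquad N=\lfloor n/2\rfloor,\qquad t=u=\lceil n^\beta\rceil,\qquad\gamma=1/\lceil\log n\rceil.$$

Assumption A is then a low-noise assumption for constant-rate codes, of the kind used by Alekhnovich [1]. At distance $R=w=\Theta(n^{1-\beta})$, Theorem 3 bounds the margin by $\mathcal O(n^\beta\log^2n)$. This has two consequences.

*Top-$K$ release.* Let $\epsilon=1$, $m=n$ and $K=\lceil\sqrt n\rceil$. By (1), the exact SHD score recovers any $K$ loci at distance at least $w$ from among non-significant loci with probability $1-o(1)$.

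Now take any efficient score of sensitivity 1 and two datasets attaining its margin. Place the significant one at $K$ loci and the other at the remaining loci. A significant locus has at most $1+o(1)$ times the weight of a non-significant one. Each draw is therefore significant with probability at most $(1+o(1))K/m$, which is asymptotically no better than guessing.

*Private estimation.* Let $\epsilon=n^{-1/2}$. The Laplace mechanism [6] estimates $f$ privately with error $\mathcal O(\sqrt n)$, and Algorithm 1 estimates it efficiently within a factor $1+o(1)$. By Theorem 4(a), no efficient $(\epsilon,n^{-3})$-private algorithm can distinguish $f=0$ from $f\ge w$, although $w\gg\sqrt n$. This is a conditional negative answer to the question of [3] for polynomial time and small $\epsilon$. It is consistent with their positive result, which would need an approximation with relative error $\mathcal O(\epsilon)$.

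**(II) Very Few Errors**

Take

$$d=n-\lceil n^{0.9}\rceil,\qquad N=n-\lceil n^{0.9}/2\rceil,\qquad u=\lceil n^{0.2}\rceil,\qquad t=\lceil\log\log n\rceil,$$

so that $w=\Theta(n^{0.7})$. Assumption A is more aggressive here, because it asks for superpolynomial hardness with a slowly growing number of errors. If it holds, Theorem 1 is optimal for our test up to a factor $\mathcal O(\log\log n)$, for $1/\gamma\le R\le w$.

The separation then appears at constant $\epsilon$ and with a single significant locus. Fix $\epsilon$ and $\gamma$, and let $m=n$. By (1), the exact SHD score finds a locus at distance $(2/\epsilon)\ln(2n)$ with probability at least $1/2$. By Theorem 4(b), every efficient $(\epsilon,n^{-4})$-private mechanism needs distance $n^{\Omega(1/\log\log n)}$.

### 4.2. *Deterministic Reductions*

One might hope to replace our assumptions by an ordinary NP-hardness proof. The next statement shows that a deterministic reduction of this kind would itself imply $\mathrm P=\mathrm{NP}$.

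**Theorem 5.** *Let a test have a polynomial-time $(1+\gamma)$-approximation $A$, and put $\alpha=1+\gamma$. Suppose that a deterministic polynomial-time algorithm decides a language $L$ whenever it has oracle access to any score $g$ of sensitivity 1 with $f/\alpha\le g\le f$. Then $L\in\mathrm P$.*

**Proof.** We answer the queries as they arrive. We keep the answers $g_i$ at the queried datasets $Y_i$ within $[f(Y_i)/\alpha,f(Y_i)]$, and 1-Lipschitz for the Hamming distance $d_H$. For a new query $Y$, put

$$\lambda^-=\max_i\bigl(g_i-d_H(Y,Y_i)\bigr),\qquad\lambda^+=\min_i\bigl(g_i+d_H(Y,Y_i)\bigr).$$

Here $i$ ranges over earlier queries of the same size, and $\lambda^\pm=\pm\infty$ if there are none.

The triangle inequality gives $\lambda^-\le\lambda^+$. Since $f$ has sensitivity 1, we also have $\lambda^-\le f(Y)$ and $\lambda^+\ge f(Y)/\alpha$. Answer with the point of $[\lambda^-,\lambda^+]$ nearest to $A(Y)/\alpha$. Because $A(Y)/\alpha\in[f(Y)/\alpha,f(Y)]$, both invariants are preserved.

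Continuing this rule through all remaining datasets would define an admissible score that agrees with our answers. The simulated algorithm is therefore correct, and the simulation takes polynomial time. □

## 5. Conclusion

For the trio TDT, an approximate SHD score can have sensitivity 1 and still retain a constant fraction of the distance [19]. Under Assumptions A and B, we have shown that this does not follow from the test being efficient and its distance being accurately approximable. For our test and $1/\gamma\le R\le w$, no efficient score of sensitivity 1 improves on the logarithmic guarantee of Theorem 1 by more than a factor $\mathcal O(t)$. A corresponding limit holds for all efficient private mechanisms that select one locus. Extensions of the approach of [19] must therefore use further structure of the statistic.

The lower bounds are conditional and asymptotic. The test is artificial and needs a window of polynomially many SNPs, and the hard datasets do not come from a genetic model. We make no hardness claim for the multi-allelic TDT or any other test used in practice.

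It remains open whether a natural gene-based or haplotype-based test shows the same separation, and whether Assumption B can be removed.
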